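# Certified Zeroth-Order Convex Optimization: The Fidelity Needed for a Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function from evaluations with bounded adversarial errors, when the algorithm must certify that its output is $\varepsilon$-optimal. For $1$-Lipschitz functions on the unit ball of $\mathbb R^d$, let $Q=\min\{d^2,d/\varepsilon^2\}$. We show that, up to logarithmic factors, $Q$ evaluations of accuracy $\varepsilon/Q$ suffice, and that both quantities are optimal. The number $Q$ is known to be necessary even with exact values. We prove that accuracy $\kappa\varepsilon/Q$ forces $\exp(\Omega(\sqrt\kappa))$ evaluations. The same accuracy $\varepsilon/Q$ is the threshold for deterministic algorithms with polynomially many evaluations. For algorithms that may fail with small probability the threshold is known to be $\varepsilon/\sqrt Q$, so certification squares the relative precision required. The main tool is a cutting-plane method that needs only $\widetilde O(d)$ cuts, although each cut may miss the center by about $\sqrt d$ times more than classical methods allow.

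## 1. Introduction

Suppose that a convex function $f$ is only available through a solver. Given a point $x$ and a tolerance $\alpha$, the solver returns $f(x)$ up to an error $\alpha$, at a price $c(\alpha)$ that grows as $\alpha$ decreases. One may think of a finite element code with a guaranteed error bar. Such errors are systematic and cannot be averaged out. Two questions arise: how many runs are needed to minimize $f$, and how fine must they be?

**Certified optimization.** De Montbrun and Gerchinovitz [7] studied these questions for algorithms whose observations must prove that the output is nearly optimal. Their certificates are valid for all Lipschitz functions, which makes the worst-case cost exponential in the dimension. They suggested tailoring certified methods to concavity assumptions. We assume convexity, with no smoothness, and determine when certification is possible with polynomially many evaluations.

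### 1.1. Setting

Let $d\ge2$, and let $\mathcal X$ be a known convex body with $B(0,1/d)\subset\mathcal X\subset B(0,1)$. By John's theorem, every convex body has an affine image of this kind. Let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $\mathcal X$. We fix a target error $\varepsilon\in(0,1/2]$ and a non-increasing cost function $c\ge0$. The protocol is that of [7], written for minimization with a fixed target.

> **Online protocol.** A function $f\in\mathcal F$ is hidden. For $t=1,2,\dots$:
> 1. The algorithm picks $x_t\in\mathcal X$ and an accuracy $\alpha_t>0$, and pays $c(\alpha_t)$.
> 2. The environment returns any $y_t\in[f(x_t)-\alpha_t,f(x_t)+\alpha_t]$.
> 3. The algorithm continues, or stops and recommends some $\hat x\in\mathcal X$.

**Definitions: environments and certified algorithms.** The environment may react to all past and present queries. The algorithm may be randomized. It is *certified* if, whenever it stops, $f(\hat x)-\min f\le\varepsilon$ for every $f\in\mathcal F$ compatible with the observations. Randomness may therefore affect the cost but never the validity of the answer. A deterministic algorithm that is correct for all functions and environments is automatically certified.

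**Optimization goal.** We look for certified algorithms that make few evaluations, all with $\alpha_t$ as large as possible. The *cost complexity* is the worst-case expectation of $\sum_tc(\alpha_t)$. Only evaluations are charged.

### 1.2. Main contributions and outline of the paper

Set
$$Q=\min\{d^2,\ d/\varepsilon^2\},\qquad \ell=\ln(16d/\varepsilon).$$

**Theorem 1.1.** *Let $\mathcal X=B(0,1)$. For an absolute constant $C$:*

1. *Some certified algorithm uses only accuracies $\alpha_t\ge\varepsilon/(CQ\ell^{12})$ and makes at most $CQ\ell^2$ evaluations in expectation.*
2. *Some deterministic certified algorithm uses only such accuracies and makes at most $CQ^2\ell^{14}$ evaluations.*
3. *Let $\varepsilon\le1/32$ and $2^{24}\le\kappa\le Q$. There are a function in $\mathcal F$ and an environment against which every certified algorithm with accuracies $\alpha_t\ge\kappa\varepsilon/Q$ makes at least $\exp(2^{-12}\sqrt\kappa)$ evaluations.*

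By [21], $Q$ evaluations are necessary up to a logarithm, even with exact values. The first algorithm is thus nearly optimal in the number of evaluations and in their accuracy at the same time.

- In Section 2 we prove the upper bounds with $d^2$ in place of $Q$, on every convex body. This is the main part of the paper.
- In Section 3 we prove the lower bound, in a form that allows mixed fidelities.
- In Section 4 we treat the range $\varepsilon\ge d^{-1/2}$, where simpler algorithms reach $Q=d/\varepsilon^2$.

Three elementary lemmas are gathered in Appendix A.

### 1.3. Related works

**Error certificates.** Instance-dependent bounds for certified Lipschitz optimization appear in [1] for exact values and in [7] for multiple fidelities; see also [22]. Certificates for convex problems with first-order information are studied in [14].

**Convex optimization from values.** Deterministic methods with polynomially many inexact evaluations go back to Nemirovski and Yudin [15]; see also [8]. To our knowledge, the accuracy that such methods require had not been determined. Protasov [18] uses $O(d^2\log d\log(1/\varepsilon))$ exact values. Lee, Sidford and Vempala [11] use $\widetilde O(d^2)$ values of inverse-polynomial accuracy, and are correct with high probability.

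Kerger [9] proved a nearly quadratic lower bound for deterministic algorithms. Zhang, Zhang, Qi and Lin [21] showed that, for $d$ above and $\varepsilon$ below absolute constants, success probability $1/2$ on the ball requires $\Omega(Q/\log\min\{d,\varepsilon^{-2}\})$ exact values. By Markov's inequality, this also bounds the expected number of evaluations of certified algorithms.

**Admissible noise.** When a small failure probability is allowed, polynomially many evaluations of accuracy about $\varepsilon/d$ suffice [3]. Risteski and Li [19], strengthening [20], showed that the threshold is then $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}=\varepsilon/\sqrt Q$ up to logarithms; see also [16]. Theorem 1.1 shows that these algorithms cannot be derandomized or certified. For $\varepsilon\le d^{-1/2}$ and accuracy of order $\varepsilon/d$, either requirement raises the number of evaluations from polynomial to $\exp(\Omega(\sqrt d))$.

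**Borrowed techniques.** We use the observation of [11] that a convex function is nearly affine around a random point. Its deterministic substitute below is a discrete sup-convolution in the spirit of [10]. Our centers are weighted centers of gravity, analyzed by volume arguments as in [4, 6]. The control of the geometry combines online leverage scores [5], multiplicative weights [12] and Maurey's empirical method [17]. The lower bound hides a direction behind a radial function, as in [19]. It chooses that direction after seeing the queries, as in lower bounds for deterministic volume computation [2].

### 1.4. Notation

The letter $C$ denotes absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. For a positive definite matrix $M$, we write $|v|_M=(v^\top Mv)^{1/2}$ and $\gamma_M=\mathcal N(0,M^{-1})$.

A set $A$ is *$M$-large* if it is closed, convex, symmetric about $0$, and $\gamma_M(A)\ge1/2$. Its gauge is $\|\cdot\|_A$. An *$M$-frame of length $h$* consists of $d$ pairwise $M$-orthogonal vectors of $M$-norm $h$. A random frame is a uniformly rotated one. We set
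$$\lambda=\sqrt{50\ln(10d)},\qquad \omega=\sqrt d/\lambda,\qquad Df(x;u)=f(x+u)+f(x-u)-2f(x).$$
For convex $f$, the map $u\mapsto Df(x;u)$ is nonnegative, even and convex. In the analysis we extend $f$ to a convex $1$-Lipschitz function on $\mathbb R^d$. The extension is never queried.

## 2. A Certified Cutting-Plane Algorithm, and Its Cost Complexity

Finite differences give a provably valid cut only at points where $f$ has little curvature. Finding such a point requires moving away from the current center, and the farther we may move, the coarser the evaluations can be. The algorithm therefore has two components: a localization strategy that tolerates large displacements, and a search for a valid cut.

The first component is a game. Let $r=\varepsilon/(8d)$, so that $\ell=\ln(2/r)$, and let $S_1=\mathcal X$. At iteration $k$, the game ends if $S_k$ contains no ball of radius $r$. Otherwise the player announces a center $\mu_k\in S_k$, a matrix $M_k\succeq I$, and an $M_k$-large set $T_k\subset\{z:|z|_{M_k}\le2\sqrt d\}$. An opponent picks any $x_k\in\mu_k+T_k$ and any $g_k\ne0$, and
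$$S_{k+1}=\{y\in S_k:\langle g_k,y-x_k\rangle\le0\}.$$

**Proposition 2.1 (localization).** *There are $n\le Cd\ell$, $R\in[2\sqrt d,Cd\ell^4]$, and a deterministic strategy with the following properties against every opponent. The game ends after at most $n$ cuts, and at every iteration that is played, $|y-\mu_k|_{M_k}\le R$ for all $y\in S_k$.*

**Proposition 2.2 (cut search).** *Given $(\mu,M,T)$ as in the game, there is a procedure that evaluates $f$ at one accuracy $\alpha\in[\varepsilon/(Cd^2\ell^{12}),\varepsilon/8]$, starting at $\mu$, and returns $x\in\mu+T$ and $g\in\mathbb R^d$ such that, surely,*
$$y\in\mathcal X,\quad |y-\mu|_M\le R,\quad f(y)\le f(\mu)-\varepsilon/2\quad\Longrightarrow\quad\langle g,y-x\rangle<0.\tag{2.1}$$
*A randomized version makes at most $Cd\ell$ evaluations in expectation. A deterministic version makes at most $Cd^3\ell^{13}$.*

> **Algorithm 1.** Play the strategy of Proposition 2.1, with the cut search as the opponent. Stop when the game ends or the search returns $g=0$. Recommend the center $\mu_k$ with the smallest observed value.

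We first check that the recommendation is valid.

**Lemma 2.3.** *Algorithm 1 is certified.*

*Proof.* Let $f\in\mathcal F$ be compatible with the observations, with a minimizer $x^\star$. The ball $\mathcal K=(1-\varepsilon/8)x^\star+B(0,r)$ lies in $\mathcal X$, and $f\le\min f+\varepsilon/4$ on it. Suppose that all centers satisfy $f(\mu_k)\ge\min f+3\varepsilon/4$. By induction, Proposition 2.1 and (2.1) give $g_k\neq0$ and $\mathcal K\subset S_{k+1}$ for all $k$, so the algorithm has not stopped. Hence some center is $3\varepsilon/4$-optimal upon stopping. Selecting a center by observed values loses at most $2\alpha\le\varepsilon/4$. ∎

**Theorem 2.4.** *Algorithm 1 uses one accuracy $\alpha\ge\varepsilon/(Cd^2\ell^{12})$. With the randomized search it makes at most $Cd^2\ell^2$ evaluations in expectation, so its cost complexity is at most*
$$Cd^2\ell^2\;c\Big(\frac{\varepsilon}{Cd^2\ell^{12}}\Big).$$
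*With the deterministic search it makes at most $Cd^4\ell^{14}$ evaluations.*

The theorem follows by multiplying the bounds of the two propositions. Three comments precede their proofs.

**Arbitrary bounded convex functions.** The same bounds hold for every convex $f$ with values in $[0,1]$ on any convex body. Put the body in the position of Section 1.1. Each point of $(1-\varepsilon/2)\mathcal X$ is the center of a ball of radius $\varepsilon/(2d)$ inside $\mathcal X$, so $x\mapsto\frac{\varepsilon}{2d}f((1-\varepsilon/2)x)$ belongs to $\mathcal F$. Apply Theorem 2.4 to this function with target $\varepsilon^2/(4d)$. Shrinking the domain costs at most $\varepsilon/2$, and $\ell$ at most doubles.

**Why a new localization method is needed.** The ellipsoid and center-of-gravity methods tolerate, in general, cuts that miss the center by a fraction of order $1/d$ of the radius of the localization set. A Gaussian vector has length about $\sqrt d$, so in Proposition 2.1 a cut may miss it by a fraction $\sqrt d/R\approx1/\sqrt d$. Shrinking the displacement to fit the classical methods would lose a factor $d$ in accuracy.

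**Limitations.** The strategy of Proposition 2.1 is explicit, but we do not implement it in polynomial time. The logarithmic factors and the deterministic evaluation count have not been optimized.

### 2.1. Proof of Proposition 2.1

Some cuts remove almost no volume, and we must extract progress from them. We will show that all differences $v$ of points of $S_k$ have a small value of $\sum_j|\langle g_j,v\rangle|$. We then enlarge $M_k$ after each such cut, while keeping $|v|_{M_k}$ dominated by this sum.

Let $n=\lceil C_1d\ell\rceil$, $N=n+d$ and $L=\sqrt{2\ln(2N)}$. A small absolute constant $\eta$, and then a large one $C_1$, are fixed below. Let $g_{1-d},\dots,g_0$ be the canonical basis, let $\mathcal J=\{1-d,\dots,n\}$, and put
$$A_k=\sum_{1-d\le j<k}g_jg_j^\top,\qquad \Gamma_k(v)=\sum_{1-d\le j<k}|\langle g_j,v\rangle|.$$

**Centers.** For $j\ge1$ let $a_j(y)=\langle g_j,y-\mu_j\rangle$. Let $p_k$ be the probability density on $S_k$ proportional to $\exp(-\eta\sum_{1\le j<k}a_j)$, and let $\mu_k\in S_k$ be its mean. After the opponent's move, multiply $g_k$ by the positive scalar for which
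$$\max\Big\{\langle g_k,x_k-\mu_k\rangle,\ \ \tfrac1{10}\operatorname{sd}_{p_k}(a_k),\ \ (g_k^\top A_k^{-1}g_k)^{1/2}\Big\}=1,$$
where $\operatorname{sd}$ is the standard deviation. In particular $a_k\le1$ on $S_{k+1}$. The iteration is *deep* if the second term equals $1$, *new* if the third does, and *shallow* if it is neither.

**Tolerance sets.** Call $g$ *admissible* at iteration $k$ if $g^\top A_k^{-1}g<1$. Define $b_k(g)\in\mathbb R^{\mathcal J}$ by $b_k(g)_j=g_j^\top A_k^{-1}g$ for $j<k$, and $b_k(g)_j=0$ otherwise. Then
$$g=\sum_jb_k(g)_j\,g_j,\qquad |b_k(g)|^2=g^\top A_k^{-1}g.\tag{2.2}$$
Each $\nu\in\mathbb Z^{\mathcal J}$ defines a test $\chi_k(g,\nu)=\mathbf 1\{|\langle b_k(g),\nu\rangle|\ge L\}$ and carries a weight $w_k(\nu)$. Initially $M_1=I$ and $w_1(\nu)=(4N)^{-\|\nu\|_1}$. The *price* of $g$ is
$$\pi_k(g)=\frac{\sum_\nu w_k(\nu)\chi_k(g,\nu)}{\sum_\nu w_k(\nu)}\in[0,1].$$
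For $q\in\{0,\dots,n+1\}$, let $G_{k,q}$ be the set of admissible $g$ with $\pi_k(g)<q/n$. It is symmetric and open, since $\pi_k$ is even and upper semicontinuous. Let
$$T_{k,q}=\{z:|z|_{M_k}\le2\sqrt d,\ \text{ and }\langle g,z\rangle\le1/2\text{ for all }g\in G_{k,q}\}.$$
By Markov's inequality, $\gamma_{M_k}(T_{k,0})\ge3/4$. Let $q_k$ be the largest $q$ for which $T_{k,q}$ is $M_k$-large. The player announces $T_k=T_{k,q_k}$.

**Updates.** The matrix and the weights change only at shallow iterations. At such an iteration, $g_k$ is admissible and $\langle g_k,x_k-\mu_k\rangle=1$, so $g_k\notin G_{k,q_k}$. Therefore $\pi_k(g_k)\ge q_k/n$. It follows that $q_k\le n$ and $\gamma_{M_k}(T_{k,q_k+1})<1/2$.

The player now simulates an opponent whose cuts are hardly more expensive than the real one. Let $\tilde g_k(z)$ be the first rational vector $g\in G_{k,q_k+1}$, in a fixed enumeration, with $\langle g,z\rangle>1/2$. Let $\tilde g_k(z)=0$ if there is none. Take a standard Gaussian vector $\Xi$, put $Z=M_k^{-1/2}\Xi$, and abbreviate $\tilde g_k=\tilde g_k(Z)$. This vector is admissible. It is nonzero when $Z\in T_{k,0}\setminus T_{k,q_k+1}$, which has probability at least $1/4$. Hence
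$$\pi_k(\tilde g_k)\le\pi_k(g_k)+1/n,\qquad \mathbb E\langle\tilde g_k,Z\rangle\ge1/8.\tag{2.3}$$
With $H_k=\mathbb E[M_k^{-1/2}\tilde g_k\,\Xi^\top]$ and $\bar\chi_k(\nu)=\mathbb E\,\chi_k(\tilde g_k,\nu)$, the updates are
$$M_{k+1}=M_k^{1/2}\big(I+(H_kH_k^\top)^{1/2}\big)M_k^{1/2},\qquad w_{k+1}(\nu)=w_k(\nu)\,(3/2)^{\bar\chi_k(\nu)}\,2^{-\chi_k(g_k,\nu)}.$$
Only expectations enter these formulas, so the strategy is deterministic. Since $\operatorname{tr}(H_kH_k^\top)^{1/2}\ge\operatorname{tr}H_k\ge1/8$, a shallow iteration gives
$$\det M_{k+1}\ge\tfrac98\det M_k.\tag{2.4}$$

The analysis rests on two lemmas.

**Lemma 2.5.** *Suppose that $k\le n+1$ and that $S_k$ contains a ball of radius $r$. Then at most $n/10+5d\ell$ earlier iterations are deep, and $\Gamma_k(y-y')\le13n$ for all $y,y'\in S_k$.*

*Proof.* A centered log-concave real variable $W$ with standard deviation $\varsigma>0$ satisfies $\mathbb P(W\ge0)\ge1/e$, has density at most $1/\varsigma$, and satisfies $\mathbb P(|W|>u\varsigma)\le e^{1-u}$ [13, Section 5]. By the last bound we can fix $\eta\in(0,1/100]$ such that, whenever $\varsigma\le10$,
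$$\mathbb Ee^{-\eta W}\le e^\eta,\qquad \mathbb E|e^{-\eta W}-1|\le1/20.$$
If $\varsigma=10$, then also $\mathbb P(W\le1)\le1-1/e+1/10\le3/4$.

Let $m_j$ be the normalizing integral of $p_j$. For $Y\sim p_j$, the variable $W=a_j(Y)$ is centered and log-concave, and $m_{j+1}/m_j\le\mathbb E[e^{-\eta W}\mathbf 1\{W\le1\}]$. This ratio is always at most $e^\eta$, and it is at most $4/5$ at a deep iteration. If $k_0$ iterations before $k$ are deep, then
$$m_k\le\operatorname{vol}(B(0,1))\,e^{\eta n}(4/5)^{k_0}.$$

Fix $y\in S_k$ and write $a=\sum_{1\le j<k}a_j$, so that $a\le n$ on $S_k$. The midpoints between $y$ and the points of the given ball form a ball of radius $r/2$ in $S_k$, on which $a\le(a(y)+n)/2$. Comparing the resulting lower bound on $m_k$ with the upper bound yields
$$k_0\ln(5/4)-\tfrac\eta2a(y)\le d\ell+\tfrac32\eta n.$$
Using $a(y)\le n$ gives $k_0\le n/10+5d\ell$. Using $k_0\ge0$ and $|a_j(y)|\le2-a_j(y)$ gives
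$$\sum_{1\le j<k}|a_j(y)|\le5n+2d\ell/\eta\le6n,$$
provided $C_1\ge2/\eta$. Thus $\Gamma_k(y-y')\le\|y-y'\|_1+12n\le13n$. ∎

**Lemma 2.6.** *There is an absolute constant $C_2\ge1$, independent of $C_1$, such that $|v|_{M_k}\le C_2(\ln N)^3\,\Gamma_k(v)$ for all $k\le n+1$ and $v\in\mathbb R^d$.*

*Proof.* By homogeneity assume $\Gamma_k(v)=1$. In this proof, sums over $j$ run over the shallow iterations before $k$.

*Step 1: the tests.* We have $(3/2)^{\bar\chi}2^{-\chi}\le1+(\bar\chi-\chi)/2$ for $\bar\chi\in[0,1]$ and $\chi\in\{0,1\}$. By (2.3), each update therefore multiplies the total weight by at most $1+1/(2n)$. The initial total is $(1+\frac2{4N-1})^N\le e^{2/3}$, so no weight ever exceeds $4$. Taking logarithms, for every $\nu$,
$$\ln(3/2)\sum_j\bar\chi_j(\nu)\le\ln2\sum_j\chi_j(g_j,\nu)+\|\nu\|_1\ln(4N)+\ln4.\tag{2.5}$$

*Step 2: rounding.* Let $\xi\in\mathbb R^{\mathcal J}$ have coordinates $\langle g_i,v\rangle$ for $i<k$ and $0$ otherwise, so that $\|\xi\|_1=1$. If $g$ is admissible at an iteration $j<k$, then (2.2) gives
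$$\langle g,v\rangle=\langle b_j(g),\xi\rangle,\qquad |b_j(g)|<1,\qquad|\langle g,v\rangle|\le1.$$
Fix $\theta\in(0,1]$. Round each coordinate of $2L\xi/\theta$ to an adjacent integer, independently and without bias, and call the result $\nu$. Then $\mathbb E\|\nu\|_1=2L/\theta$. By Hoeffding's inequality, $\langle b_j(g),\nu\rangle$ differs from $2L\langle g,v\rangle/\theta$ by $L/2$ or more with probability at most $2e^{-L^2/2}=1/N$. Consequently
$$\tfrac12\mathbf 1\{|\langle g,v\rangle|\ge\theta\}\le\mathbb E_\nu\,\chi_j(g,\nu)\le\frac{4|\langle g,v\rangle|}\theta+\frac1N.$$
Average (2.5) over $\nu$, using the left inequality for $\tilde g_j$ and the right one for $g_j$. Since $\sum_j|\langle g_j,v\rangle|\le1$, we obtain
$$\sum_j\mathbb P(|\langle\tilde g_j,v\rangle|\ge\theta)\le C(\ln N)^{3/2}/\theta.$$
Integrate over $\theta\in[1/N,1]$, and bound the contribution of $[0,1/N]$ by $1$. This gives
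$$\sum_j\mathbb E|\langle\tilde g_j,v\rangle|\le C(\ln N)^{5/2}.\tag{2.6}$$

*Step 3: the norms.* With $u=M_j^{1/2}v$ we have $|v|_{M_{j+1}}^2\le|u|^2+|u|\,|H_j^\top u|$. Hence $|v|_{M_{j+1}}\le|v|_{M_j}+|H_j^\top u|$. Splitting according to whether $|\langle\Xi,e\rangle|\le L$,
$$|H_j^\top u|=\sup_{|e|=1}\mathbb E[\langle\tilde g_j,v\rangle\langle\Xi,e\rangle]\le L\,\mathbb E|\langle\tilde g_j,v\rangle|+\mathbb E\big[|\Xi_1|\mathbf 1\{|\Xi_1|>L\}\big].$$
The last term is at most $e^{-L^2/2}\le1/N$. Sum over $j$, and use (2.6) together with $|v|_{M_1}=|v|\le\Gamma_k(v)=1$. ∎

*End of the proof of Proposition 2.1.* Put $R=13nC_2(\ln N)^3$. Let $k\le n+1$ be such that $S_k$ contains a ball of radius $r$. By the two lemmas, $S_k$ has $M_k$-diameter at most $R$. As $\mu_k\in S_k$, this proves the bound on $|y-\mu_k|_{M_k}$.

Every $v$ with $|v|\le r$ is a difference of two points of $S_k$. Hence $|v|_{M_k}\le R$ and $|v|_{A_k}\le\Gamma_k(v)\le R$, so both $\det M_k$ and $\det A_k$ are at most $(R/r)^{2d}$. Each new iteration doubles $\det A_k$, so there are at most $3d\ln(R/r)$ of them. By (2.4), there are at most $17d\ln(R/r)$ shallow ones. Therefore
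$$k-1\le n/10+5d\ell+20d\ln(R/r).$$
Since $\ln(R/r)\le C(\ell+\ln C_1)$, the right side is smaller than $n$ once $C_1$ is large enough. So $k\le n$, and the game ends after at most $n$ cuts. With $C_1$ fixed, $R\le Cd\ell^4$. ∎

### 2.2. Proof of Proposition 2.2

Throughout, $Z,Z'$ are independent with law $\gamma_M$, and frames are $M$-frames of length $\omega$. Set
$$s_0=\frac1{64\ell},\qquad s=\frac{s_0}{10\sqrt\ell},\qquad K=\frac{24}{s^2},\qquad\sigma=\frac1{4\lambda RK},\qquad\alpha=\frac{K\sigma^2\varepsilon}{32}=\frac{\varepsilon}{512\lambda^2R^2K}.$$
Then $\varepsilon/(Cd^2\ell^{12})\le\alpha\le\varepsilon/512$ and $\sigma\le1/K\le s$.

Let $\varphi=f-f(\mu)+\varepsilon/2$. Subtracting the value observed at $\mu$ turns each observation into an estimate $\hat\varphi$ of $\varphi$ with error at most $2\alpha$. We have $\hat\varphi(\mu)=\varepsilon/2$ and $\hat\varphi\le3$. The estimate at the current point of a search is stored and reused.

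All points that the searches wish to query will lie in $\mu+T$. If one of them, say $x$, is outside $\mathcal X$, we return it at once, with a vector $g$ such that $\langle g,y-x\rangle<0$ on $\mathcal X$. This satisfies (2.1).

**The test.** Given $x\in\mu+T$ and a frame $(u_i)$, use evaluations at $x$ and $x\pm\sigma u_i$ to compute $g$ and $\Delta$ as in Lemma A.2. Return $(x,g)$ if
$$\lambda R\Delta/\sigma<\hat\varphi(x)-2\alpha.$$
Any $y$ as in (2.1) has $|y-x|_M\le2R$ and $\varphi(y)\le0$. If the test passes, Lemma A.2 with $h=\sigma\omega$ gives
$$0\ge\varphi(y)\ge\varphi(x)+\langle g,y-x\rangle-\lambda R\Delta/\sigma>\langle g,y-x\rangle.$$
So every returned cut is valid.

Call $x$ *flat* for the frame if
$$\varphi(x)\ge\varepsilon/4\qquad\text{and}\qquad Df(x;\sigma u_i)\le K\sigma^2\varphi(x)\quad\text{for all }i.$$
In that case $\Delta\le K\sigma^2\varphi(x)+8\alpha\le2K\sigma^2\varphi(x)$, so $\lambda R\Delta/\sigma\le\varphi(x)/2<\varphi(x)-4\alpha$. A flat point therefore passes the test against every environment.

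**Randomized search.** Start from $z=\mu$ and repeat the following pass with fresh draws.

- (a) Draw $Z$. If $\|Z\|_T\le16$, query $z+s_0Z$. If the resulting estimate is at least $2\hat\varphi(z)$, move $z$ there and begin a new pass.
- (b) Draw a new $Z$ and a random frame. If $\|Z\|_T\le16$ and all $u_i\in T$, run the test at $X=z+sZ$.

There are at most $\log_2(6/\varepsilon)\le2\ell$ moves, so $\|z-\mu\|_T\le2\ell\cdot16s_0=1/2$. All requested points thus lie in $\mu+T$. Moreover $\varphi(z)\ge\varepsilon/2-2\alpha\ge\varepsilon/4$.

We claim that, given the past, each pass moves or returns with probability at least $1/10$. The expected number of passes is then at most $10(2\ell+1)$, with at most $2d+2$ evaluations each, as required. By Lemma A.1 and Markov's inequality, $\mathbb P(\|Z\|_T>16)\le1/8$.

*First case: $\mathbb P(\varphi(z+s_0Z)>3\varphi(z))\ge1/4$.* Since $\varphi(z)\ge6\alpha$, step (a) moves or returns with probability at least $1/8$.

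*Second case: that probability is below $1/4$.* Then $A=\{u:\varphi(z\pm s_0u)\le3\varphi(z)\text{ for both signs}\}$ is $M$-large. By Lemma A.1, $\mathbb P(\|Z\|_A>5\sqrt\ell)\le e^{-2\ell}$. Outside that event, $\varphi(z+2sZ)\le3\varphi(z)$. On it, we use $\varphi(z+2sZ)\le\varphi(z)+|Z|$, where $\mathbb E|Z|^2\le d$ because $M\succeq I$. By the Cauchy–Schwarz inequality, $\psi(\tau)=\mathbb E\varphi(z+\tau Z)$ satisfies
$$\psi(2s)\le3\varphi(z)+\sqrt d\,e^{-\ell}\le4\varphi(z).$$
The function $\psi$ is convex, and $\psi(s)\ge\varphi(z)$ by Jensen's inequality. Its slope between $s$ and $\sqrt{s^2+\sigma^2}\le2s$ is therefore at most $3\varphi(z)/s$. Lemma A.3 gives
$$\mathbb E\,Df(X;\sigma Z')\le3\sigma^2\varphi(z)/s^2=K\sigma^2\varphi(z)/8.$$

Consider the three events
$$\mathbb E[Df(X;\sigma Z')\mid X]\le K\sigma^2\varphi(z)/2,\qquad\varphi(X)\ge\varphi(z),\qquad\|Z\|_T\le16.$$
They have probabilities at least $3/4$, $1/2$ and $7/8$, the second by the subgradient inequality at $z$. So all three hold with probability at least $1/8$. When they do, $\{u:Df(X;\sigma u)\le K\sigma^2\varphi(X)\}$ is $M$-large by Markov's inequality. By Lemma A.1, the frame lies in both this set and $T$ with probability at least $8/10$, and then $X$ is flat. This proves the claim.

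**Deterministic search.** Let $P(x)=\mathbb E\|8(x-\mu)+Z\|_T$. This known function is convex and symmetric about $\mu$, hence minimal at $\mu$. It satisfies $P(\mu)\le2$ and $P(x)\ge8\|x-\mu\|_T$.

For every $a\in\mathbb R^d$, the map $\tau\mapsto\mathbb E\|a+\tau Z\|_T$ is $2$-Lipschitz. Lemma A.3 thus gives $\mathbb E\,DP(x;\sigma Z')\le128\sigma^2$. By Markov's inequality and Lemma A.1, for each $x$ we can choose, without any evaluation, a frame with
$$u_i\in T,\qquad DP(x;\sigma u_i)\le256\sigma^2\qquad\text{for all }i.$$

Let $\Psi=\ln\hat\varphi-\ell P$, with $\Psi=-\infty$ where $\hat\varphi\le0$, and let $\theta=K\sigma^2/8$. Start from $x=\mu$ and query the points $x\pm\sigma u_i$. If one of them increases $\Psi$ by at least $\theta$, move there and repeat. Otherwise run the test at $x$.

Since $\Psi(x)\ge\Psi(\mu)$ and $\ln(\hat\varphi(x)/\hat\varphi(\mu))\le\ln(6/\varepsilon)\le\ell$, the current point satisfies
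$$\hat\varphi(x)\ge\varepsilon/2,\qquad P(x)\le3,\qquad\Psi(x)\le\Psi(\mu)+\ell.$$
The second bound gives $\|x-\mu\|_T\le3/8$, so all requested points lie in $\mu+T$. The third limits the number of moves to $\ell/\theta\le Cd^2\ell^{13}$, with $2d$ evaluations each.

At the final point, $\hat\varphi(x\pm\sigma u_i)\le e^{a_\pm}\hat\varphi(x)$, where $a_\pm=\theta+\ell(P(x\pm\sigma u_i)-P(x))$. As $u_i\in T$, we have $|a_\pm|\le\theta+8\ell\sigma\le9\ell\sigma\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$,
$$e^{a_+}+e^{a_-}-2\le2\theta+256\ell\sigma^2+162\ell^2\sigma^2\le K\sigma^2/3.$$
Since $\varphi(x)\ge\varepsilon/4$ and $\hat\varphi(x)\le\frac32\varphi(x)$, it follows that
$$Df(x;\sigma u_i)\le K\sigma^2\hat\varphi(x)/3+4\alpha\le K\sigma^2\varphi(x).$$
The point is flat, so the test passes. ∎

## 3. Lower Bound

We now show that coarser evaluations cannot provide a certificate. The *noiseless environment* always returns $y_t=f(x_t)$. The algorithm is still only guaranteed that the error is at most $\alpha_t$.

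**Theorem 3.1.** *Let $\mathcal X=B(0,1)$, $\varepsilon\le1/32$ and $1\le m\le2^{-12}d$. Put*
$$\alpha^\star=2^{16}\max\Big\{\frac{\varepsilon^3m}d,\ \frac{\varepsilon m^2}{d^2}\Big\}.$$
*There is $f\in\mathcal F$ such that, against the noiseless environment, no certified algorithm stops before making either $e^m$ evaluations in total or $d/2$ evaluations with $\alpha_t\le\alpha^\star$.*

Two comments precede the proof.

**On the optimality of the bound.** We have $\alpha^\star\le2^{16}m^2\varepsilon/Q$. Taking $m=2^{-12}\sqrt\kappa$ gives $\alpha^\star<\kappa\varepsilon/Q$, which proves part 3 of Theorem 1.1. The hard function is explicit and is minimized at the origin, so the whole difficulty lies in certification.

**Consequence for costs.** Let $c(\alpha)=1+\alpha^{-p}$ with $p>0$ fixed, let $d$ be large, and let $d^{-O(1)}\le\varepsilon\le1/32$. Take $m=\ln(d(Q/\varepsilon)^p)$. Up to logarithms, the optimal cost complexity lies between $d\,(Q/\varepsilon)^p$ and $Q\,(Q/\varepsilon)^p$. These agree for fixed $\varepsilon$. In general we leave open whether mixing fidelities can save part of the factor $Q/d$.

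*Proof of Theorem 3.1.* Put
$$\beta=4\sqrt{m/d},\qquad\delta=\max\{32\varepsilon,16\beta\}\le1,\qquad\rho=32\varepsilon/\delta\le1,\qquad\zeta=\delta^3\beta^2/32.$$
Then $\rho\zeta=\varepsilon\delta^2\beta^2\le\alpha^\star$. We take $f=\rho F$, where $F$ is the Huber function
$$F(x)=\max_{|p|\le1}\big\{\langle p,x\rangle-\delta|p|^2/2\big\}\ge0.$$
The maximum is attained at $p=\nabla F(x)=x/\max\{\delta,|x|\}$.

Suppose that a run stops after $\tau<e^m$ queries $x_1,\dots,x_\tau$ and recommends $x_0$. Suppose also that $\mathcal I=\{t\ge1:\alpha_t\le\alpha^\star\}$ has fewer than $d/2$ elements. We build a compatible function for which $x_0$ is not $\varepsilon$-optimal.

*A hidden direction.* Draw $w$ uniformly from the unit sphere of $\{x_t:t\in\mathcal I\}^\perp$, a space of dimension at least $d/2$. For every unit vector $e$, the spherical cap bound gives $\mathbb P(|\langle w,e\rangle|>\beta)\le2e^{-\beta^2d/4}=2e^{-4m}$. The points $0,x_0,\dots,x_\tau$ form at most $2e^{2m}$ pairs, and $4e^{-2m}<1$. So we can fix $w$ with
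$$|\langle w,x_i\rangle|\le\beta|x_i|,\qquad|\langle w,x_i-x_j\rangle|\le\beta|x_i-x_j|\qquad(0\le i,j\le\tau).$$

*Tilted tangents.* Let $p_i=\nabla F(x_i)$. Let $\theta_i=\delta/4$ if $|x_i|\le\delta/2$, and $\theta_i=0$ otherwise. Define
$$L_i(x)=F(x_i)+\langle p_i-\theta_iw,\ x-x_i\rangle.$$
Each $L_i$ is $1$-Lipschitz, because $|p_i|\le1/2$ when $\theta_i\neq0$. If $\theta_i=0$, or if $i,j\in\mathcal I$, then $L_i(x_j)\le F(x_j)$ by convexity.

In all cases $L_i(x_j)\le F(x_j)+\zeta$. Indeed, suppose that $\theta_i\ne0$ and $x_j\ne x_i$, and let $q$ be the vector of length $\theta_i\beta$ along $x_j-x_i$. Then $x_i=\delta p_i$ and $|p_i+q|\le1$. Taking $p=p_i+q$ in the definition of $F(x_j)$ gives
$$F(x_j)\ge F(x_i)+\langle p_i,x_j-x_i\rangle+\theta_i\beta|x_j-x_i|-\delta|q|^2/2\ge L_i(x_j)-\zeta.$$

*The alternative function.* Let $G=\max_{0\le i\le\tau}\big(L_i-\zeta\mathbf 1\{i\notin\mathcal I\}\big)$. By the above, $G(x_j)=F(x_j)$ for $j\in\mathcal I$, and $|G(x_j)-F(x_j)|\le\zeta$ for all $j$. So $\rho G$ belongs to $\mathcal F$ and is compatible with every observation. On the other hand,
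$$L_i(w)\le-\delta|p_i|^2/2+\beta-\theta_i(1-\beta)\le-\delta/8+\beta\le-\delta/16,$$
since either $|p_i|>1/2$ or $\theta_i=\delta/4$. As $G(x_0)\ge-\zeta>-\delta/32$, we get $\rho G(x_0)-\rho G(w)>\rho\delta/32=\varepsilon$. This contradicts certification. ∎

## 4. Special Case: Moderate Target Errors

When $\varepsilon\ge d^{-1/2}$, the subgradient method can replace the localization game. This gives better bounds, and algorithms that run in polynomial time.

**Proposition 4.1.** *Let $\mathcal X=B(0,1)$. Some certified algorithm makes at most $Cd/\varepsilon^2$ evaluations in expectation, at one accuracy $\alpha\ge\varepsilon^3/(Cd\ln d)$. Some deterministic certified algorithm makes at most $Cd^2/\varepsilon^4$ evaluations, at one accuracy $\alpha\ge\varepsilon^3/(Cd)$.*

Together with Theorem 2.4, this proves parts 1 and 2 of Theorem 1.1.

*Proof.* Let $\delta=\varepsilon/5$ and $M=I$. Given $z\in B(0,1-\delta)$, we look for a point $x$ with $|x-z|\le\delta/2$ and a frame of length $h\le\delta/2$ for which, in the notation of Lemma A.2,
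$$\sqrt d\,\Delta/(2h)\le\delta.\tag{4.1}$$
This condition is observable. It implies that $g$ is within distance $\delta$ of a subgradient at $x$. Hence $|g|\le2$, and $f(y)\ge f(z)+\langle g,y-z\rangle-3\delta$ for all $y\in\mathcal X$.

Run $n=\lceil4/\delta^2\rceil$ projected gradient steps on $B(0,1-\delta)$ with these vectors, from $0$ and with step size $1/(2\sqrt n)$. The usual telescoping bound gives $\frac1n\sum_k\langle g_k,z_k-y\rangle\le2/\sqrt n\le\delta$ for all $y\in B(0,1-\delta)$. Shrinking the ball costs at most $\delta$, so the average iterate is surely $5\delta$-optimal. It remains to achieve (4.1).

*Randomized search.* Put $s=\delta/(4\sqrt d)$, $h=\delta^2/(32\lambda^2\sqrt d)$, $\sigma=h/\omega$ and $\alpha=4\lambda^2h^2/\delta=\delta^3/(256\lambda^2d)$. Draw $X=z+sZ$ and a random frame of length $h$, and check (4.1) if $|X-z|\le\delta/2$.

The map $\tau\mapsto\mathbb Ef(z+\tau Z)$ is $\sqrt d$-Lipschitz, so Lemma A.3 gives $\mathbb E\,Df(X;\sigma Z')\le\sqrt d\,\sigma^2/s=\alpha$. By Markov's inequality, with probability at least $1/2$ we have both $|X-z|\le\delta/2$ and $\mathbb E[Df(X;\sigma Z')\mid X]\le4\alpha$. Then $\{u:Df(X;\sigma u)\le8\alpha\}$ is $I$-large. By Lemma A.1, $\Delta\le16\alpha$ with conditional probability at least $9/10$, and this is (4.1). A constant expected number of attempts therefore suffices.

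*Deterministic search.* Put $h=\delta^2/(16\sqrt d)$ and $\alpha=4h^2/\delta=\delta^3/(64d)$. Write $Y(x)$ for the stored observation at $x$. Starting from $x=z$, move to a neighbor $x\pm he_i$ as long as this increases $Y(x)-4|x-z|^2/\delta$ by at least $\alpha$.

Throughout, $4|x-z|^2/\delta\le|x-z|+2\alpha$, which forces $|x-z|\le\delta/2$. The total increase is at most $\delta$, so there are at most $64d/\delta^2$ moves, with $2d$ evaluations each. At the final point the observed second differences are at most $8h^2/\delta+2\alpha=4\alpha$. Hence $\Delta\le8\alpha$, and this is (4.1). ∎

## Appendix A. Useful lemmas

Below, $Z$ and $Z'$ are independent with law $\gamma_M$.

**Lemma A.1.** *Let $A$ be $M$-large. Then $\mathbb P(\|Z\|_A>1+2u)\le\frac12e^{-u^2/2}$ for all $u\ge0$, and $\mathbb E\|Z\|_A\le2$. A random $M$-frame of length $\omega$ is contained in $A$ with probability at least $9/10$.*

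*Proof.* We may assume $M=I$. The set $A$ contains $B(0,1/2)$, since otherwise it would lie in a symmetric slab of Gaussian measure below $1/2$. So its gauge is $2$-Lipschitz. The Gaussian isoperimetric inequality gives $\mathbb P(\|Z\|_A>1+2u)\le\mathbb P(Z_1>u)$, which implies the first two claims.

Write $Z=|Z|\Theta$, with $\Theta$ uniform on the sphere and independent of $|Z|$. Since $\mathbb P(|Z|\ge\sqrt d/2)\ge1/2$ and $\lambda/2\ge1+2\sqrt{2\ln(10d)}$,
$$\mathbb P(\omega\Theta\notin A)\le2\,\mathbb P(\|Z\|_A>\lambda/2)\le1/(10d).$$
A union bound over the $d$ vectors gives the last claim. ∎

**Lemma A.2.** *Let $(v_i)$ be an $M$-frame of length $h$. Let $Y_0$ and $Y_i^\pm$ be within $\alpha$ of $f(x)$ and $f(x\pm v_i)$. Define $g$ and $\Delta$ by*
$$\langle g,v_i\rangle=\tfrac12(Y_i^+-Y_i^-),\qquad\Delta=\max_i(Y_i^++Y_i^--2Y_0)+4\alpha.$$
*Then every subgradient $p$ of $f$ at $x$ satisfies $|\langle p-g,v\rangle|\le\frac{\sqrt d\,\Delta}{2h}|v|_M$ for all $v$.*

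*Proof.* By convexity, $\langle p,v_i\rangle$ lies in $[Y_0-Y_i^--2\alpha,\ Y_i^+-Y_0+2\alpha]$. This interval has midpoint $\langle g,v_i\rangle$ and length at most $\Delta$. Finally, $v=\sum_it_iv_i$ with $\sum_i|t_i|\le\sqrt d\,|v|_M/h$. ∎

**Lemma A.3.** *Let $F$ be Lipschitz, let $s,\sigma>0$, and put $\psi(\tau)=\mathbb EF(z+\tau Z)$ and $s'=\sqrt{s^2+\sigma^2}$. If $\psi(s')-\psi(s)\le G(s'-s)$ for some $G\ge0$, then $\mathbb E\,DF(z+sZ;\sigma Z')\le G\sigma^2/s$.*

*Proof.* The expectation equals $2(\psi(s')-\psi(s))$, and $s'-s\le\sigma^2/(2s)$. ∎
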